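# A SHORT PROOF, WITH A NECESSARY CORRECTION, OF THE ERROR BOUND FOR PRIVATE TRANSFER LEARNING IN SPARSE PARTIAL LINEAR MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zhu, Yan, Lian and Zhang proposed a private transfer algorithm for sparse partial linear models. Their main theorem asserts a privacy guarantee and an $\ell_2$ error bound. The error bound is false as printed, so it cannot be proved at its stated strength: in a Gaussian example it tends to zero while the error diverges. We give a short proof of a corrected theorem for the same algorithm and tuning. The correction adds two terms, neither of which can be deleted. When the sources hold at least half of the observations, changing one truncation radius and projecting the output restores the printed rate. The proof consists of three elementary lemmas and one linear recursion. It needs no nonparametric error bound, no restricted eigenvalue estimate and no event on which truncation is inactive.

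*Key words and phrases:* Change of measure, differential privacy, hard thresholding, partial linear model, transfer learning.

## 1. Introduction

The partial linear model, which goes back to Engle et al. (1986), combines a linear effect with an unrestricted effect of control variables:

$$Y=\boldsymbol X^\top\boldsymbol\beta+g(\boldsymbol W)+\varepsilon,\qquad \boldsymbol X\in\mathbb R^p,\quad \boldsymbol W\in\mathbb R^d.\tag{1.1}$$

Zhu (2017) studied the estimation of a sparse $\boldsymbol\beta$ from one sample. When related samples are available, transfer learning can improve accuracy; see Li et al. (2022) and Tian and Feng (2023) for linear and generalized linear models.

Sharing information between samples raises privacy concerns, which differential privacy makes precise (Dwork and Roth, 2014). Cai et al. (2021) analyzed a private version of iterative hard thresholding (Jain et al., 2014), and Li et al. (2024) treated sparse linear regression with several private sources. Zhu, Yan, Lian and Zhang (in press), abbreviated ZYLZ, extended this approach to a target of the form (1.1). In the notation of Section 2, their Theorem 1 states that their algorithm is private and that, with probability at least $1-\eta$, its $\ell_2$ error is at most a constant times

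$$B=\sqrt{\frac{s_0d\log(p/\eta)\log N}{N}}+\frac{\sqrt{|\mathcal A|\,p\,s_0\log(1/\delta)\log^5(Np/\eta)}}{N\epsilon}+h.\tag{1.2}$$

The closest earlier analysis is that of Li et al. (2024), which uses the same step size. It conditions on an intersection of good events and uses a thresholding inequality adapted from Cai et al. (2021). To handle $g$, ZYLZ also impose complexity conditions on a reproducing kernel Hilbert space (RKHS).

Our aim is a simple proof of this theorem, to the extent that it is true. The contributions are the following.

- We prove privacy and an error bound $B+D$ for the unchanged algorithm, whenever $B+D$ is below a constant. Here $D$ is an explicit cost of the target gradients. A change of measure removes the nonparametric step from the analysis, and both gradient truncations are absorbed into one population matrix. Only scalar concentration is then needed.

- We show that neither term of $D$ can be deleted, which disproves the printed bound. In a standard high-dimensional regime, the printed bound holds if and only if $D\lesssim B$. In that regime our theorem therefore contains every true case of it.

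- We recover the rate (1.2), with no extra term and no smallness condition, by a small modification of the algorithm when the sources hold at least half of the data.

The ingredients have known origins. Comparing a sample-split iteration with its population version follows Balakrishnan et al. (2017), and Liu et al. (2019) combined this idea with hard thresholding and sup-norm control of the gradient. Lemma 1 is an instance of the probability preservation inequality for Rényi divergence; see Mironov (2017). Lemma 2 rests on the familiar view of a clipped gradient as a Huber gradient (Song et al., 2021; Chang et al., 2026). Lemma 3 is a slightly weakened form of the bound of Shen and Li (2018) and uses their counting step. The privacy proof is the moment argument of Abadi et al. (2016). We prove each in the form needed. What we add is the use of Lemma 1 to eliminate the residualization, the resulting short argument, and the correction.

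NOTATION: Write $[p]=\{1,\dots,p\}$, and let $\mathbb I(\cdot)$ be the indicator and $\mathbf e_1$ the first unit vector. The map $\Pi_R$ is the Euclidean projection onto the centered ball of radius $R$, in any dimension. The map $\mathrm{HT}(\cdot,s')$ keeps $s'$ entries of largest magnitude and sets the others to zero. The restriction of $\boldsymbol v$ to an index set $S$ is $\boldsymbol v_S$. We use $\preceq$ for the positive semidefinite order, $\|\cdot\|_{\rm op}$ for the operator norm, and $\|\cdot\|_{\psi_2}$ and $\|\cdot\|_{\psi_1}$ for the sub-Gaussian and sub-exponential norms. Constants, including those in $\lesssim$ and $\asymp$, depend only on the quantities $L_0,\sigma,\tilde\sigma,M$ in Assumptions 1 and 2.

Section 2 describes the model and the algorithm, Section 3 states the results, and Section 4 concludes. All proofs are in the Supplementary Materials at the end.

## 2. Background and Method

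### 2.1 Problem Setup

We observe $n_0$ target records and $n_k$ records from source $k\in[K]$, where

$$\textbf{Target: }\ Y^{(0)}=(\boldsymbol X^{(0)})^\top\boldsymbol\beta^{(0)}+g(\boldsymbol W^{(0)})+\varepsilon^{(0)},$$

$$\textbf{Source: }\ Y^{(k)}=(\boldsymbol X^{(k)})^\top\boldsymbol\beta^{(k)}+\varepsilon^{(k)}.$$

The algorithm is given the set $\mathcal A=\{k\in[K]:\|\boldsymbol\beta^{(k)}-\boldsymbol\beta^{(0)}\|_2\le h\}$. Put $\mathcal A_0=\{0\}\cup\mathcal A$, $n_{\mathcal A}=\sum_{k\in\mathcal A}n_k$ and $N=n_0+n_{\mathcal A}$.

**Definition 1** (ZYLZ). An algorithm $\mathcal M$ has $(\epsilon,\delta)$-source-target-wise differential privacy (STDP) if

$$\mathbb P(\mathcal M(\mathcal D)\in\mathcal S)\le e^\epsilon\,\mathbb P(\mathcal M(\mathcal D')\in\mathcal S)+\delta$$

for every measurable $\mathcal S$ and all fixed datasets $\mathcal D,\mathcal D'$ that differ in one record of one domain.

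### 2.2 Trans-DPPLM Method

Set $\gamma=\sqrt{32\log(5/\delta)}/\epsilon$. Like ZYLZ, we take batches of equal size, so the number of rounds $T\ge1$ divides $n_k$ for each $k\in\mathcal A_0$. Their algorithm can then be written as follows.

**Algorithm 1.**

1. Fit a kernel ridge regression of $Y^{(0)}$ on $\boldsymbol W^{(0)}$, with fitted values $\hat{\boldsymbol m}\in\mathbb R^{n_0}$. Set
$$\boldsymbol a=\Pi_{R_Y}(\boldsymbol Y^{(0)}-\hat{\boldsymbol m}),\qquad \breve{\boldsymbol Y}^{(0)}=\boldsymbol a+\gamma R_Y\boldsymbol Z,$$
and $\breve Y_i^{(k)}=Y_i^{(k)}$ for $k\in\mathcal A$.

2. Split each sample at random into batches $\mathcal I_k^0,\dots,\mathcal I_k^{T-1}$.

3. Starting from $\boldsymbol\beta^0$, compute for $t=0,\dots,T-1$ and $k\in\mathcal A_0$
$$\tilde{\boldsymbol G}_k^t=\frac TN\Big\{\sum_{i\in\mathcal I_k^t}\Pi_{R_k}\big((\boldsymbol X_i^{(k)})^\top\boldsymbol\beta^t-\breve Y_i^{(k)}\big)\,\Pi_{R_d}(\boldsymbol X_i^{(k)})+\gamma R_dR_k\boldsymbol Z_k^t\Big\},$$
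$$\boldsymbol\beta^{t+1}=\mathrm{HT}\Big(\boldsymbol\beta^t-\rho_1\sum_{k\in\mathcal A_0}\tilde{\boldsymbol G}_k^t,\ s'\Big).$$

4. Output $\hat{\boldsymbol\beta}=\boldsymbol\beta^T$.

The vectors $\boldsymbol Z$ and $\boldsymbol Z_k^t$ are independent standard Gaussian vectors. As ZYLZ specify, Step 1 projects the whole residual vector, so $\|\boldsymbol a\|_2\le R_Y$. We use no other property of $\boldsymbol a$.

## 3. Theoretical Results

### 3.1 Consistency of Trans-DPPLM

We impose one assumption on the model and one on the tuning.

**Assumption 1.** Records are independent, and identically distributed within each domain. Each $\boldsymbol X^{(k)}$ is centered and satisfies $\mathbb E\exp(\boldsymbol v^\top\boldsymbol X^{(k)})\le\exp(\tilde\sigma^2\|\boldsymbol v\|_2^2/2)$ for all $\boldsymbol v$. Its covariance satisfies $L_0^{-1}\mathbf I\preceq\boldsymbol\Sigma^{(k)}\preceq L_0\mathbf I$. The errors are $\mathrm N(0,\sigma^2)$ with $\sigma>0$, independent of the covariates. Finally, $\|\boldsymbol\beta^{(0)}\|_0\le s_0$ with $s_0\ge1$.

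**Assumption 2.** We have $0<\eta<1$, $0<\delta\le1/2$ and $0<\epsilon\le3\sqrt{\log(5/\delta)}$. The initial value is deterministic, and for a constant $M\ge1$,

$$\|\boldsymbol\beta^0-\boldsymbol\beta^{(0)}\|_2\le M,\qquad 20L_0^2\log N\le T\le M\log N,$$

$$4.18L_0^4s_0\le s'\le\min(Ms_0,p),\qquad \rho_1=0.9(1-0.296/L_0^4)/L_0.$$

The radii are $R_Y=50\sqrt{\log(p/\eta)}$, $R_d=\tilde\sigma\sqrt{p\log(18N/\eta)}$ and $R_k=2\sqrt{(\sigma^2+h)\log(18n_k/\eta)}$ for $k\in\mathcal A$.

Assumption 1 collects the conditions in Section 2.1 and Assumption 1 of ZYLZ, with sub-Gaussianity understood for the covariate vector. Their Assumption 2, on the contrasts, and Assumption 3, on the RKHS, are not needed. Our Assumption 2 is their tuning, with the lower constant in $T\asymp\log N$ made explicit. They state no range for $(\epsilon,\delta)$. Ours includes all $\epsilon<2$, the range of the classical Gaussian mechanism with budget $\epsilon/2$. Their value for the remaining radius $R_0$ is

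$$R_0^\star=s'R_d+R_Y\sqrt{\log(n_0/\eta)\log(1/\delta)}/\epsilon.$$

We also allow other values, and define

$$D=\mathbb I(R_0>0)\frac{n_0}{N}\|\boldsymbol\beta^{(0)}\|_2+\frac{R_0\,(\gamma TR_d+\sqrt{n_0T})\sqrt{s_0\log(pT/\eta)}}{N}.\tag{3.1}$$

**Theorem 1.** *Let Assumptions 1 and 2 hold. Suppose either that $R_0=R_0^\star$, or that $R_0\ge0$ is arbitrary and $n_{\mathcal A}\ge n_0$. Then:*

*(i) Algorithm 1 is $(\epsilon,\delta)$-STDP.*

*(ii) There are constants $c,C>0$ such that, whenever $B+D\le c$,*

$$\mathbb P\big(\|\hat{\boldsymbol\beta}-\boldsymbol\beta^{(0)}\|_2\le C(B+D)\big)\ge1-\eta.$$

**Corollary 1.** *Let Assumptions 1 and 2 hold, let $n_{\mathcal A}\ge n_0$, and take $R_0=0$. Then $\tilde{\boldsymbol\beta}=\boldsymbol\beta^0+\Pi_M(\hat{\boldsymbol\beta}-\boldsymbol\beta^0)$ is $(\epsilon,\delta)$-STDP and, whatever the size of $B$,*

$$\mathbb P\big(\|\tilde{\boldsymbol\beta}-\boldsymbol\beta^{(0)}\|_2\lesssim B\big)\ge1-\eta.$$

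The first term of $D$ is a bias. The whole signal $\boldsymbol a$ is shorter than one standard deviation of the noise added to each of its entries, so the target acts like a source with coefficient zero. The second term is the noise in the target gradients. Since $R_0^\star\ge s'R_d$, it grows at least linearly in $p$, whereas $B$ allows only $\sqrt p$ up to logarithms.

**Remark 1.** The condition $B+D\le c$ does not appear in ZYLZ. It excludes only cases in which $\boldsymbol\beta^0$ already meets the bound up to a constant, and the projection in Corollary 1 removes it. The proof also works with $d$ replaced by $1$ in (1.2).

**Remark 2.** ZYLZ are mainly interested in the case $n_{\mathcal A}\gg n_0$. Under their assumptions, every estimator needs some condition on $n_{\mathcal A}$ to attain (1.2). Take standard Gaussian covariates and errors, $W^{(0)}=X_1^{(0)}$, and the RKHS of linear functions. Let all coefficient vectors equal $\alpha\mathbf e_1$ and let $g(w)=-\alpha w$. The target law does not depend on $\alpha$, and the data laws for $\alpha=\pm n_{\mathcal A}^{-1/2}$ have Kullback–Leibler divergence $2$. By Le Cam's two-point argument, the minimax error is at least of order $n_{\mathcal A}^{-1/2}$, however large $n_0$ is.

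### 3.2 Necessity of the Correction

Each term of (3.1) corresponds to an actual error of the algorithm.

**Proposition 1.** *Let Assumptions 1 and 2 hold and let $R_0>0$.*

*(i) If $s'\le\sqrt p$ and $p$ exceeds an absolute constant, then with probability at least $1-8p^{-3/4}$,*

$$\|\hat{\boldsymbol\beta}-\boldsymbol\beta^{(0)}\|_2\ge\frac{\rho_1\gamma TR_dR_0\sqrt{s_0\log p}}{2N}.\tag{3.2}$$

*(ii) Let $\mathcal A=\emptyset$ and $\boldsymbol\beta^0=\mathbf 0$, and fix the covariate law. For at least one of $\boldsymbol\beta^{(0)}=\pm\mathbf e_1$, the error is at least $1$ with probability at least $1/8$.*

**Example 1** (the printed bound fails). Take standard Gaussian covariates and errors, $g=0$, and an independent $W^{(0)}$ uniform on $[0,1]$. Use the first-order Sobolev RKHS and one source with $\boldsymbol\beta^{(1)}=\boldsymbol\beta^{(0)}=\mathbf e_1$. Set

$$L_0=\tilde\sigma=s_0=\epsilon=1,\quad s'=5,\quad\delta=\eta=0.1,\quad h=1/N,\quad\boldsymbol\beta^0=\mathbf 0,\quad R_0=R_0^\star.$$

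The contrast and the conditional means of $Y^{(0)}$ and $\boldsymbol X^{(0)}$ given $W^{(0)}$ vanish, and the squared critical radius is of order $n_0^{-2/3}$. Hence all three assumptions of ZYLZ hold. Let $p=N\to\infty$ with $n_0=o(N)$, so that $p\gg n_0$ and $n_{\mathcal A}\gg n_0$. Then

$$B\lesssim N^{-1/2}\log^{5/2}N\to0.$$

However, $R_dR_0^\star\ge5R_d^2\ge5N\log N$. By (3.2), with probability tending to one,

$$\|\hat{\boldsymbol\beta}-\boldsymbol\beta^{(0)}\|_2\gtrsim\log^{5/2}N\to\infty.$$

This conclusion does not depend on how $\breve{\boldsymbol Y}^{(0)}$ is formed.

Example 1 shows that the second term of $D$ cannot be deleted. Proposition 1(ii) shows the same for the first. With $\eta=0.1$, $h=1/N$ and $p,\epsilon,\delta$ fixed, that term equals $1$, while the rest of $B+D$ tends to zero as $N\to\infty$.

**Corollary 2.** *Consider a sequence of problems satisfying Assumptions 1 and 2 with fixed constants and $R_0=R_0^\star$. Suppose that*

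$$B\to0,\quad p\to\infty,\quad n_0\le p,\quad s'\le\sqrt p,\quad\|\boldsymbol\beta^{(0)}\|_\infty\le M,\quad p^{-M}\le\eta\le1/2.$$

*Then there is a constant $C'$ for which $\mathbb P(\|\hat{\boldsymbol\beta}-\boldsymbol\beta^{(0)}\|_2\le C'B)\ge1-\eta$ eventually holds if and only if $D=O(B)$.*

## 4. Discussion

The main difficulty in analyzing Algorithm 1 is that every residual depends on the whole target sample, which couples the batches. The privacy noise removes this difficulty. It is so large that the residuals can be replaced by zero at the price of squaring the failure probability. The analysis then reduces to a contraction with independent errors.

The same observation shows that the algorithm learns little from the target responses, and Corollary 1 attains (1.2) without them. Using those responses effectively would require a different residualization and, by Remark 2, an identifiability condition. The inference and testing results of ZYLZ build on their estimation bound, and we make no claim about those results.

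## Supplementary Materials

### A1. Auxiliary Lemmas

The only outside results used for Theorem 1 are the following scalar facts (Vershynin, 2018, Sections 2.5–2.8). We have $\|UV\|_{\psi_1}\le\|U\|_{\psi_2}\|V\|_{\psi_2}$, and centering increases either norm by at most an absolute factor. For independent centered $V_1,\dots,V_m$ and $\ell\ge1$, each of the Hoeffding and Bernstein bounds

$$\Big|\sum_iV_i\Big|\lesssim\Big(\ell\sum_i\|V_i\|_{\psi_2}^2\Big)^{1/2},\qquad\Big|\sum_iV_i\Big|\lesssim(\sqrt{m\ell}+\ell)\max_i\|V_i\|_{\psi_1}\tag{A.1}$$

holds with probability at least $1-2e^{-\ell}$.

Let $\mathbb P$ be the joint law of the data, the batches, $\breve{\boldsymbol Y}^{(0)}$ and the $\boldsymbol Z_k^t$. Let $\mathbb Q$ be their law when $\boldsymbol a$ is replaced by $\mathbf 0$ in Step 1.

**Lemma 1.** *Every event $\mathcal E$ satisfies $\mathbb P(\mathcal E)^2\le2\mathbb Q(\mathcal E)$ and $\mathbb Q(\mathcal E)^2\le2\mathbb P(\mathcal E)$.*

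*Proof.* Given the data, the two laws differ by a shift of a Gaussian vector by $\boldsymbol a$. Hence

$$\mathbb E_{\mathbb Q}\Big(\frac{d\mathbb P}{d\mathbb Q}\Big)^2=\mathbb E_{\mathbb P}\Big(\frac{d\mathbb Q}{d\mathbb P}\Big)^2=\mathbb E\exp\Big(\frac{\|\boldsymbol a\|_2^2}{\gamma^2R_Y^2}\Big)\le e^{1/\gamma^2}\le e^{9/32}<2.$$

Apply the Cauchy–Schwarz inequality. ∎

**Lemma 2.** *Let $\boldsymbol X$ be as in Assumption 1, with covariance $\boldsymbol\Sigma$, and let $\zeta\sim\mathrm N(0,\tau^2)$ be independent of it. For $\boldsymbol u\in\mathbb R^p$ and $R\ge0$,*

$$\mathbb E\{\Pi_R(\boldsymbol X^\top\boldsymbol u-\zeta)\,\Pi_{R_d}(\boldsymbol X)\}=\boldsymbol H\boldsymbol u$$

*for a matrix $\boldsymbol H$, depending on $\boldsymbol u$, with $\mathbf 0\preceq\boldsymbol H\preceq\boldsymbol\Sigma$. If $R=0$ then $\boldsymbol H=\mathbf 0$, and otherwise*

$$\|\boldsymbol\Sigma-\boldsymbol H\|_{\rm op}^2\lesssim\frac1{\log(18N/\eta)}+\frac{\|\boldsymbol u\|_2^2+\tau^2}{R^2}.\tag{A.2}$$

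*Proof.* For real $z$,

$$\Pi_R(z-\zeta)=\Pi_R(-\zeta)+z\int_0^1\mathbb I(|yz-\zeta|<R)\,dy,$$

and $\mathbb E\,\Pi_R(-\zeta)=0$ by symmetry. The identity therefore holds with

$$\boldsymbol H=\mathbb E(w\boldsymbol X\boldsymbol X^\top),\qquad w=\min\{1,R_d/\|\boldsymbol X\|_2\}\ \mathbb I(|U\boldsymbol X^\top\boldsymbol u-\zeta|<R)\in[0,1],$$

where $U$ is an independent uniform variable on $[0,1]$. For a unit vector $\boldsymbol v$, the Cauchy–Schwarz inequality gives

$$\{\boldsymbol v^\top(\boldsymbol\Sigma-\boldsymbol H)\boldsymbol v\}^2\le\mathbb E(\boldsymbol v^\top\boldsymbol X)^4\,\Pr(w<1)\lesssim\Pr(w<1).$$

By Markov's inequality, $\Pr(w<1)\le p\tilde\sigma^2/R_d^2+(L_0\|\boldsymbol u\|_2^2+\tau^2)/R^2$. ∎

**Lemma 3.** *Let $\|\boldsymbol b\|_0\le s_0\le s'$ and $\theta=s_0/s'$. For all $\boldsymbol u,\boldsymbol\xi\in\mathbb R^p$,*

$$\|\mathrm{HT}(\boldsymbol b+\boldsymbol u+\boldsymbol\xi,s')-\boldsymbol b\|_2\le(1+\sqrt\theta+\theta)^{1/2}\big(\|\boldsymbol u\|_2+\sqrt{2s'}\,\|\boldsymbol\xi\|_\infty\big).$$

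*Proof.* Put $\boldsymbol z=\boldsymbol u+\boldsymbol\xi$ and $\boldsymbol v=\boldsymbol b+\boldsymbol z$. Let $S$ be the retained set, $J=\mathrm{supp}(\boldsymbol b)\setminus S$ and $F=S\setminus\mathrm{supp}(\boldsymbol b)$. With $m=|S\cap\mathrm{supp}(\boldsymbol b)|$, we have $|J|\le s_0-m\le\theta(s'-m)=\theta|F|$. No entry of $\boldsymbol v_J$ exceeds any entry of $\boldsymbol v_F=\boldsymbol z_F$ in magnitude, so $\|\boldsymbol v_J\|_2\le\sqrt\theta\|\boldsymbol z_S\|_2$. The squared error is therefore

$$\|\boldsymbol z_S\|_2^2+\|\boldsymbol v_J-\boldsymbol z_J\|_2^2\le\|\boldsymbol z_S\|_2^2+(\sqrt\theta\|\boldsymbol z_S\|_2+\|\boldsymbol z_J\|_2)^2\le(1+\sqrt\theta+\theta)\|\boldsymbol z_{S\cup J}\|_2^2.$$

The claim follows because $|S\cup J|\le2s'$. ∎

### A2. Proof of Theorem 1

**Part (i).** Fix the batches and two adjacent datasets, and release $\breve{\boldsymbol Y}^{(0)}$ and all gradients in order. Given the earlier releases, each release has the same law under both datasets, with at most two exceptions. The mean of $\breve{\boldsymbol Y}^{(0)}$ moves by at most $2R_Y$. The mean of the gradient containing the altered record moves by at most $2TR_dR_k/N$; if $R_k=0$, that gradient vanishes identically.

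Each exception is a Gaussian shift of at most $2/\gamma$ standard deviations. Successive conditioning shows that the likelihood ratio $\Lambda$ of the releases, first dataset against second, satisfies

$$\mathbb E\Lambda^\lambda\le\exp\{4\lambda(\lambda+1)/\gamma^2\}\le\exp(8\lambda^2/\gamma^2)\qquad(\lambda\ge1)$$

under the first dataset. Take $\lambda=2\log(5/\delta)/\epsilon$, which is at least $1$ by Assumption 2. Markov's inequality gives $\Pr(\Lambda>e^\epsilon)\le\delta/5$. Splitting any event according to whether $\Lambda\le e^\epsilon$ proves (i), since $\hat{\boldsymbol\beta}$ is a function of the releases.

**Part (ii).** By Lemma 1, it suffices to prove the bound under $\mathbb Q$ with failure probability $\eta^2/2$. Condition on the batches. Under $\mathbb Q$, the pairs $(\boldsymbol X_i^{(k)},\breve Y_i^{(k)})$ are independent. In domain $k$ they follow a linear model with coefficient $\boldsymbol b_k$ and independent $\mathrm N(0,\tau_k^2)$ errors, where

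$$(\boldsymbol b_0,\tau_0)=(\mathbf 0,\gamma R_Y),\qquad(\boldsymbol b_k,\tau_k)=(\boldsymbol\beta^{(k)},\sigma)\quad(k\in\mathcal A).$$

In particular, the data and noise of round $t$ are independent of the earlier rounds.

We take $c\le1/2$, so $h\le1$. Since $N\ge2$ and $\sqrt{\log N/N}\le B\le c$, decreasing $c$ makes $N$, $T$ and every $n_k\ge T$ as large as we wish. No implied constant below depends on $c$. Note also that $\gamma\asymp\sqrt{\log(1/\delta)}/\epsilon$.

Let $r_t=\|\boldsymbol\beta^t-\boldsymbol\beta^{(0)}\|_2$. Condition on the rounds before $t$, and suppose that $r_t\le M$. Lemma 2 with $\boldsymbol u=\boldsymbol\beta^t-\boldsymbol b_k$ gives matrices $\boldsymbol H_k$ such that

$$\sum_{k\in\mathcal A_0}\tilde{\boldsymbol G}_k^t=\bar{\boldsymbol H}(\boldsymbol\beta^t-\boldsymbol\beta^{(0)})+\sum_{k\in\mathcal A_0}\frac{n_k}N\boldsymbol H_k(\boldsymbol\beta^{(0)}-\boldsymbol b_k)+\boldsymbol\xi_t,\tag{A.3}$$

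where $\bar{\boldsymbol H}=\sum_{k\in\mathcal A_0}(n_k/N)\boldsymbol H_k$ and $\boldsymbol\xi_t$ is conditionally centered. The middle term has norm at most $L_0(h+D)$.

*Step 1: contraction.* For a source, $\|\boldsymbol u\|_2\le M+1$ and $R_k^2\gtrsim\log T$. The right side of (A.2) is then $O(1/\log T)$, so $\boldsymbol H_k\succeq0.9L_0^{-1}\mathbf I$ for small $c$. If $n_0>n_{\mathcal A}$, the same holds for $k=0$, because then $\|\boldsymbol\beta^{(0)}\|_2\le2D\le1$ and $R_0=R_0^\star\gtrsim(1+\tau_0)\sqrt{\log T}$. In either case this lower bound covers at least half of the total weight, so

$$0.45L_0^{-1}\mathbf I\preceq\bar{\boldsymbol H}\preceq L_0\mathbf I.$$

Put $x=L_0^{-2}\in(0,1]$. Since $\rho_1L_0\le1$ and $\theta=s_0/s'\le x^2/4$,

$$\|\mathbf I-\rho_1\bar{\boldsymbol H}\|_{\rm op}\le1-0.405x(1-0.296x^2)\le1-\frac{2x}5+\frac{x^2}8,\qquad(1+\sqrt\theta+\theta)^{1/2}\le1+\frac x3.$$

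The product of these two bounds is $1-x/15-x^2/120+x^3/24$, which is at most $\kappa:=1-x/40$. Lemma 3 and (A.3) now give

$$r_{t+1}\le\kappa r_t+C_1\big(h+D+\sqrt{s_0}\,\|\boldsymbol\xi_t\|_\infty\big).\tag{A.4}$$

*Step 2: noise.* Consider coordinate $j$ of $(N/T)\boldsymbol\xi_t$. Before centering, each of its $n_{\mathcal A}/T$ source summands is bounded in magnitude by $|\boldsymbol X^\top\boldsymbol u-\varepsilon|\,|X_j|$, so has $\psi_1$-norm $O(1)$. Each of its $n_0/T$ target summands is bounded by $R_0|X_j|$, so has $\psi_2$-norm $O(R_0)$. The remaining summands are Gaussian with standard deviations $\gamma R_dR_k$. By (A.1) and a union bound over $j$, with conditional probability at least $1-4pe^{-\ell}$,

$$\|\boldsymbol\xi_t\|_\infty\lesssim\sqrt{\frac{T\ell}N}+\frac{T\ell}N+\frac{\sqrt\ell}N\Big\{\gamma TR_d\Big(\sum_{k\in\mathcal A}R_k^2\Big)^{1/2}+R_0\big(\gamma TR_d+\sqrt{n_0T}\big)\Big\}.\tag{A.5}$$

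Choose $\ell=\log\{16p(T-t)^2/\eta^2\}$. The failure probabilities over all rounds then sum to at most $\pi^2\eta^2/24<\eta^2/2$.

Since $\ell\lesssim\log(pT/\eta)$, substituting the radii shows that $\sqrt{s_0}$ times the last term of (A.5) is $O(B+D)$. For the first two terms, use $s_0\log m\le s_0\log s_0+m\le s_0\log p+m$ with $m=T-t$. This gives $s_0T\ell/N\lesssim B^2+T(T-t)/N\lesssim1$. Thus (A.5) implies

$$\sqrt{s_0}\,\|\boldsymbol\xi_t\|_\infty\lesssim B+D+\sqrt{T(T-t)/N}.$$

*Step 3: iteration.* By (A.4) and Step 2, with $\mathbb Q$-probability at least $1-\eta^2/2$, every $t<T$ satisfies

$$r_t\le M\quad\Longrightarrow\quad r_{t+1}\le\kappa r_t+C_2\big\{B+D+\sqrt{T(T-t)/N}\big\}.$$

For small $c$, the added term is at most $C_2(c+T/\sqrt N)\le(1-\kappa)M$. Since $r_0\le M$, induction gives $r_t\le M$ for all $t$. Using $\kappa^T\le N^{-1/2}$ and $\sqrt{T/N}\lesssim B$, we conclude that

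$$r_T\le\kappa^TM+C_2\sum_{m\ge1}\kappa^{m-1}\big(B+D+\sqrt{Tm/N}\big)\lesssim B+D.\qquad∎$$

### A3. Proofs of the Remaining Results

**Proof of Corollary 1.** Here $D=0$, and post-processing preserves privacy. The estimator $\tilde{\boldsymbol\beta}$ is the projection of $\hat{\boldsymbol\beta}$ onto a ball of radius $M$ containing $\boldsymbol\beta^{(0)}$. Its error is therefore at most $\min(\|\hat{\boldsymbol\beta}-\boldsymbol\beta^{(0)}\|_2,2M)$. If $B\le c$, apply Theorem 1. Otherwise, use $2M\le(2M/c)B$. ∎

**Proof of Proposition 1.** (i) Put $\nu=\rho_1\gamma TR_dR_0/N$ and $y=\sqrt{\log p}/2$. Condition on the data, the batches and all noise except $\boldsymbol Z_0^{T-1}$. The last vector to be thresholded then has independent Gaussian entries with standard deviation $\nu$. Whatever its mean, each entry exceeds $\nu y$ in magnitude with probability at least $\Pr(|\mathrm N(0,1)|>y)$, which is at least $p^{-1/4}$ for large $p$.

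The number of such entries has mean $\mu\ge p^{3/4}\ge2s'$ and variance at most $\mu$. By Chebyshev's inequality, it is at least $s'$ with probability at least $1-4/\mu\ge1-8p^{-3/4}$. On this event all $s'$ retained entries exceed $\nu y$ in magnitude. At least $s'-s_0\ge s_0$ of them lie outside the support of $\boldsymbol\beta^{(0)}$, so the error is at least $\nu y\sqrt{s_0}$.

(ii) Under $\mathbb Q$, the law of $\hat{\boldsymbol\beta}$ does not depend on $\boldsymbol\beta^{(0)}$. One of the events $\{\hat\beta_1\le0\}$ and $\{\hat\beta_1\ge0\}$ has $\mathbb Q$-probability at least $1/2$. Choose $\boldsymbol\beta^{(0)}=\mathbf e_1$ in the first case and $-\mathbf e_1$ in the second. The error is at least $1$ on that event, which has $\mathbb P$-probability at least $1/8$ by Lemma 1. ∎

**Proof of Corollary 2.** If $D=O(B)$, then $B+D\to0$ and Theorem 1 applies. For the converse, note that $\gamma\ge1$, $R_0^\star\ge R_d\gtrsim\sqrt p$ and $T\le n_0\le p$. Hence

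$$\sqrt{n_0T}\lesssim\gamma TR_d,\qquad\log(pT/\eta)\lesssim\log p,\qquad n_0\|\boldsymbol\beta^{(0)}\|_2\le Mp\sqrt{s_0}\lesssim R_dR_0^\star\sqrt{s_0}.$$

So $D$ is at most a constant times the right side of (3.2). For large $p$, the event (3.2) has probability greater than $1/2$. It therefore meets the event $\{\|\hat{\boldsymbol\beta}-\boldsymbol\beta^{(0)}\|_2\le C'B\}$, which has probability at least $1/2$. This forces $D=O(B)$. ∎
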